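# Graphon and Regular Partition Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular partitions summarize a large graph by a small matrix of edge densities. Such a summary should not depend on which partition is found, and it should survive small changes to the graph. Alon, Shapira and Stav showed that two $\gamma$-regular partitions of order $k$ of one graph have nearly the same densities when $\gamma\le k^{-2}$, and need not when $\gamma$ is of order $(\ln k/k)^{1/3}$. They asked for the threshold, both for one graph and for two close graphs. We answer both questions by treating the partitions as graphons and comparing them through a finite-rank filter. The threshold has order $(\ln k/k)^{1/3}$, and we find its dependence on the accuracy and on the distance between the graphs up to absolute constants. Stochastic graphs drawn from a graphon and its perturbation show that the bounds are attained.

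**Index Terms:** regular partitions, stability, graphons, graphon signal processing

## 1. Introduction

A regular partition splits the nodes of a graph into $k$ classes of nearly equal size, so that the edges between most pairs of classes look random up to an error $\gamma$ [1]. Its $k\times k$ matrix of densities then serves as a model of the graph. Every large graph has such a partition. If a small fraction of the edges may be edited first, $\gamma$ can even be a prescribed function of $k$ [2, 3].

A graph can, however, have several regular partitions, and different edits produce different graphs. Alon, Shapira and Stav [4] call two partitions $\eta$-isomorphic if, after relabeling, all but an $\eta$ fraction of their densities agree within $\eta$. They proved that two partitions of one graph are $\eta$-isomorphic when $\gamma\le k^{-2}$ and $\gamma$ is small relative to $\eta$. They also gave counterexamples for $\gamma$ down to order $(\ln k/k)^{1/3}$. They left two questions open: what is the threshold for $\gamma$, and what is it when the partitions belong to two close graphs?

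Our answers parallel the stability analysis of graph neural networks by Ruiz, Wang and Ribeiro [5], whose graphon perturbation model we adopt for stochastic graphs. They compare two graphs through the graphons that generate them, splitting the discrepancy into two sampling errors and one graphon perturbation. Each term is controlled because their filters are non-amplifying and resolve only finitely many eigenvalues. We use a similar decomposition in the opposite direction, since here the graphs are close and the models are in question. Our filter averages over the common refinement of the two partitions. It does not amplify the perturbation, and its rank on each class is at most $k$, which limits how much of the difference between graph and model it passes.

We first prove stability for regular partitions of graphons (Theorem 1). We then transfer it to graphs (Theorem 2), derive the threshold (Theorem 3), and treat stochastic graphs (Theorem 4). There are two main conclusions.

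(i) For graphs at edit distance $\varepsilon\le1/4$, large $k$, and $(\ln k/k)^{1/2}\le\gamma\le(\ln k/k)^{1/3}$, the worst-case distance between the density matrices is $\varepsilon+\Theta(\sqrt{\gamma^3k/\ln k})$.

(ii) For fixed $\eta\le 1/4$ and $\varepsilon<\eta^2$, the threshold for $\eta$-isomorphism is, up to absolute constants,
$$\gamma_*=\left(\frac{(\eta^2-\varepsilon)^2}{\eta}\cdot\frac{\ln k}{k}\right)^{1/3}.\tag{1}$$
For a single graph this is $\eta(\ln k/k)^{1/3}$. For $\varepsilon>\eta^2$, no positive $\gamma$ suffices.

The closest earlier work is [4], which also compares partitions through the intersections of their classes, and whose counterexample we extend in Section 5. We know of no later improvement of its bounds. Probing a matrix with random signs is a classical discrepancy argument [6]. Our logarithmic gain comes from a lower bound on tail probabilities, as in the lower bounds for samplers and extractors [7, 8]. Pikhurko [9] showed that a fractional matching of two graphs can be replaced by a bijection at the cost of a factor 3 in edit distance. We need a factor 1, and obtain it with the merging procedure of Arora, Frieze and Kaplan [10].

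## 2. Preliminary Definitions

We review regular partitions and the graphon tools used to compare them. Throughout, $C$ is an absolute constant whose value may change from line to line.

### 2.1. Regular partitions

Let $\mathbf G$ be a simple graph on $n$ nodes with adjacency matrix $\mathbf S$. The density between nonempty node sets $U,V$ is
$$d(U,V)=\frac1{|U||V|}\sum_{u\in U,\,v\in V}S_{uv}.$$
The pair $(U,V)$ is *$\gamma$-regular* if $|d(U',V')-d(U,V)|\le\gamma$ for all $U'\subseteq U$ and $V'\subseteq V$ with $|U'|\ge\gamma|U|$ and $|V'|\ge\gamma|V|$.

A *$\gamma$-regular partition of order $k$* is a partition $\mathcal P=\{V_1,\dots,V_k\}$ whose class sizes differ by at most one, and in which all but $\gamma\binom k2$ pairs of distinct classes are $\gamma$-regular. Such a partition remains regular when $\gamma$ is increased. Our counterexamples have no irregular pairs, so the results also hold under the convention that every pair must be regular.

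The *density matrix* of $\mathcal P$ has entries $D_{ij}=d(V_i,V_j)$. For partitions $\mathcal P,\mathcal P'$ of order $k$ with density matrices $\mathbf D,\mathbf D'$, and for $p\in\{1,2\}$, let
$$\delta_p(\mathcal P,\mathcal P')=\min_\sigma\Big(\frac1{k^2}\sum_{i,j}|D'_{\sigma(i)\sigma(j)}-D_{ij}|^p\Big)^{1/p},$$
where $\sigma$ ranges over permutations. The partitions are *$\eta$-isomorphic* if, for some $\sigma$, at most $\eta\binom k2$ pairs $i<j$ have $|D'_{\sigma(i)\sigma(j)}-D_{ij}|>\eta$. Two graphs on the same $n$ nodes are *$\varepsilon$-close* if they differ in at most $\varepsilon n^2/2$ edges.

### 2.2. Graphons and block filters

A kernel is a bounded symmetric measurable function on $[0,1]^2$, and a graphon is a kernel with values in $[0,1]$ [11]. For a kernel $\mathbf W$, we write $\|\mathbf W\|_p$ for its $L^p$ norm and $\|T_{\mathbf W}\|$ for the norm of its integral operator on $L^2([0,1])$.

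A symmetric $n\times n$ matrix induces a step kernel, in which node $i$ occupies the interval $[(i-1)/n,i/n)$. The operator norm of this kernel is the spectral norm of the matrix divided by $n$. The graphons induced by $\varepsilon$-close graphs are at $L^1$ distance at most $\varepsilon$.

Given a finite measurable partition $\mathcal P$ of $[0,1]$, the *block filter* replaces $\mathbf W$ by the kernel $\mathbf W_{\mathcal P}$ of its averages over products of two classes. This filter increases neither the $L^1$ nor the $L^2$ norm. The rank of $\mathbf W_{\mathcal P}$ is at most the number of classes.

A *stochastic graph* drawn from a graphon $\mathbf W$ joins nodes $i\ne j$ independently with probability $\mathbf W(u_i,u_j)$, where $u_i=(i-1)/n$. With probability at least $1-e^{-n}$, its adjacency matrix satisfies
$$\|\mathbf S-\mathbb E\mathbf S\|\le4\sqrt n.\tag{2}$$
This follows from the standard net argument [12]. The norm is at most twice the maximum of $|\mathbf x^{\mathsf T}(\mathbf S-\mathbb E\mathbf S)\mathbf x|$ over a $1/4$-net of the unit sphere with at most $9^n$ points. By Hoeffding's inequality, each of these quantities exceeds $2\sqrt n$ with probability at most $2e^{-4n}$.

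## 3. Regular Partitions of Graphons

For graphons, it is convenient to test regularity with signals in place of sets.

**Definition 1.** Let $I,J\subseteq[0,1]$ have positive measure, and let $\mu,\nu$ be their normalized Lebesgue measures. Let $d$ be the average of the graphon $\mathbf W$ on $I\times J$. The pair $(I,J)$ is *$\gamma$-regular* if
$$\left|\iint f(u)\big(\mathbf W(u,v)-d\big)g(v)\,d\mu\,d\nu\right|\le\gamma\int f\,d\mu\int g\,d\nu\tag{3}$$
for all measurable $f:I\to[0,1]$ and $g:J\to[0,1]$ whose integrals are at least $\gamma$. A partition of $[0,1]$ is *$\gamma$-regular* for $\mathbf W$ if the products $I\times J$ of its irregular pairs of classes have total measure at most $\gamma$.

The effect of the partition's order is measured by
$$\tau=\sqrt{\gamma^3k/\ln k}.$$

**AS1.** The parameters satisfy $k\ge3$ and $\gamma\ge\sqrt{\ln k/k}$.

Partitions with a smaller $\gamma$ are covered by increasing $\gamma$. Under AS1,
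$$k^{-1/2}\le\gamma\le\tau^2,\qquad\text{and hence}\qquad k^{-1/2}\le\tau.\tag{4}$$

### 3.1. Stability of graphon partitions

The next theorem is proved in Appendix A. It does not require the classes to have equal measure.

**Theorem 1 (Graphon partition stability).** *Let $\mathcal P$ and $\mathcal P'$ be $\gamma$-regular partitions for graphons $\mathbf W$ and $\mathbf W'$, each with at most $k$ classes. Let $\boldsymbol\Delta=\mathbf W'_{\mathcal P'}-\mathbf W_{\mathcal P}$. Under AS1, every measurable $\Omega\subseteq[0,1]^2$ satisfies*
$$\iint_\Omega|\boldsymbol\Delta|\le\|\mathbf W'-\mathbf W\|_1+C\tau|\Omega|^{1/2}.\tag{5}$$
*Moreover, for any kernels $\mathbf A,\mathbf N$ with $\mathbf W'-\mathbf W=\mathbf A+\mathbf N$,*
$$\|\boldsymbol\Delta\|_2\le\|\mathbf A\|_2+\sqrt{2k}\,\|T_{\mathbf N}\|+C\tau.\tag{6}$$

A perturbation measured in $L^1$ or $L^2$ thus reaches the model with gain one. A perturbation measured in operator norm is multiplied by the square root of the number of eigenvalues involved. The term $\tau$ needs more than this eigenvalue count. A regular pair can deviate from its density by order $\gamma$ in operator norm, so the count would give only $\gamma\sqrt k$.

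## 4. Regular Partition Stability

We now apply Theorem 1 to induced graphons. This requires a lower bound on the size of the graph.

**AS2.** The number of nodes satisfies $n\ge k^2$.

Theorem 1 compares the models node by node, whereas $\delta_p$ asks for a bijection between classes. The following lemma, proved in Appendix B, connects the two.

**Lemma 1.** *Let $\mathcal P,\mathcal P'$ be $\gamma$-regular partitions of order $k$ of two graphs on the same $n$ nodes, and assume AS1–AS2.*

*(a) The induced partitions of $[0,1]$ are $8\gamma$-regular for the induced graphons $\mathbf W,\mathbf W'$.*

*(b) Let $\boldsymbol\Delta=\mathbf W'_{\mathcal P'}-\mathbf W_{\mathcal P}$. For every $\phi:[-1,1]\to[0,1]$, there is a permutation $\sigma$ with*
$$\frac1{k^2}\sum_{i,j}\phi\big(D'_{\sigma(i)\sigma(j)}-D_{ij}\big)\le\iint\phi(\boldsymbol\Delta)+\frac{23}{\sqrt k}.$$

Replacing $\gamma$ by $8\gamma$ multiplies $\tau$ by a constant. By part (a), the bounds (5) and (6) therefore hold for induced graphons, with a larger $C$.

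**Theorem 2.** *Let $\mathcal P,\mathcal P'$ be $\gamma$-regular partitions of order $k$ of $\varepsilon$-close graphs with adjacency matrices $\mathbf S,\mathbf S'$. Under AS1–AS2,*
$$\delta_1(\mathcal P,\mathcal P')\le\varepsilon+C\tau,\qquad\delta_2(\mathcal P,\mathcal P')\le\sqrt{2k}\,\frac{\|\mathbf S'-\mathbf S\|}n+C\tau.$$

*Proof.* Apply Lemma 1(b) with $\phi(t)=|t|$ and with $\phi(t)=t^2$. By (4),
$$\delta_1\le\|\boldsymbol\Delta\|_1+23\tau,\qquad\delta_2\le\|\boldsymbol\Delta\|_2+\sqrt{23}\,\tau.\tag{7}$$
Now use (5) with $\Omega=[0,1]^2$, and (6) with $\mathbf A=0$. ∎

The next theorem answers both questions of [4]. The case of one graph is $\varepsilon=0$.

**Theorem 3 (Threshold).** *There is an absolute constant $c>0$ with the following property. Fix $0<\eta\le1/4$ and $\varepsilon\ge0$. Let $k$ be large enough in terms of $\eta$ and $\varepsilon$, and define $\gamma_*$ by (1).*

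*(i) Suppose that $\varepsilon<\eta^2$ and $\gamma\le c\gamma_*$. Then any $\gamma$-regular partitions of order $k$ of two $\varepsilon$-close graphs on $n\ge k^2$ nodes are $\eta$-isomorphic.*

*(ii) Suppose that $\varepsilon<\eta^2$ and $\gamma\ge20\gamma_*$, or that $\varepsilon>\eta^2$ and $\gamma>0$. Then there are arbitrarily large $\varepsilon$-close graphs with $\gamma$-regular partitions of order $k$ that have no irregular pairs and are not $\eta$-isomorphic.*

*Proof.* Part (ii) is proved in Section 5. For (i), we may take $\gamma=c\gamma_*$. Then AS1 holds for large $k$, and $\tau=c^{3/2}(\eta^2-\varepsilon)/\sqrt\eta$.

Suppose that the partitions are not $\eta$-isomorphic, and let $\phi$ be the indicator of $|t|>\eta$. The left side in Lemma 1(b) then exceeds $\eta(1-1/k)$ for every $\sigma$. Hence $\{|\boldsymbol\Delta|>\eta\}$ contains a set $\Omega$ of measure $\eta-24/\sqrt k$. Applying (5) to this set gives
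$$\eta^2-\frac{24\eta}{\sqrt k}\le\varepsilon+C\tau\sqrt\eta=\varepsilon+Cc^{3/2}(\eta^2-\varepsilon).$$
If $c$ is chosen with $Cc^{3/2}\le1/2$, this is false for large $k$. ∎

Two independent stochastic graphs can differ in a constant fraction of their edges even when they come from the same graphon. Their regular partitions are nevertheless stable.

**Theorem 4.** *Let $\mathbf G,\mathbf G'$ be $n$-node stochastic graphs drawn from the graphons $\mathbf W$ and $\mathbf W+\mathbf A$, where $n^{-2}\sum_{i,j}\mathbf A(u_i,u_j)^2\le\varepsilon^2$. The following holds with probability at least $1-2e^{-n}$. For all $k,\gamma$ satisfying AS1–AS2, and all $\gamma$-regular partitions $\mathcal P$ of $\mathbf G$ and $\mathcal P'$ of $\mathbf G'$ of order $k$,*
$$\delta_2(\mathcal P,\mathcal P')\le\varepsilon+C\tau.$$

*Proof.* Split $\mathbf S'-\mathbf S$ into its expectation and the remainder. The expectation induces a kernel of $L^2$ norm at most $\varepsilon$. When (2) holds for both graphs, the remainder induces a kernel of operator norm at most $8/\sqrt n$. We have $8\sqrt{2k/n}\le12/\sqrt k\le12\tau$, so (6) and (7) give the result. ∎

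If the rows of one density matrix are well separated, the classes themselves are determined.

**Corollary 1.** *Let $\mathcal P,\mathcal P'$ be $\gamma$-regular partitions of order $k$ of one graph, with $k$ dividing $n$. Assume AS1–AS2, and suppose that $k^{-1}\sum_b(D'_{ab}-D'_{a'b})^2\ge r^2>0$ whenever $a\ne a'$. Then, after relabeling, the partitions agree on all but $C\tau^2n/r^2$ nodes.*

*Proof.* Call a node good if its row of $\boldsymbol\Delta$ has $L^2$ norm less than $r/2$. By (6) and Markov's inequality, the other nodes form a fraction $\theta\le C\tau^2/r^2$.

Two good nodes in one class of $\mathcal P$ have rows of $\mathbf W_{\mathcal P'}$ at distance less than $r$, so they lie in one class of $\mathcal P'$. This defines a map from the classes of $\mathcal P$ to those of $\mathcal P'$, chosen arbitrarily on classes without good nodes. A class outside its range contains no good node, so there are at most $\theta k$ such classes. Changing at most $\theta k$ values makes the map a bijection, which misplaces at most $2\theta n$ nodes. ∎

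## 5. Extremal Examples

To show that the bounds are attained, we perturb the constant graphon by a pattern that one partition resolves and the other averages out. The pattern is given by the following lemma, proved in Appendix C.

**Lemma 2.** *Assume AS1. Let $0<\rho\le1$ and $0<h\le1/2$ satisfy $\gamma\le\rho h$ and $420\rho h^2\le\tau^2$. There is a symmetric matrix $\mathbf M\in\{0,\pm1\}^{k\times k}$ with zero diagonal such that:*

*(a) the fraction $\hat\rho$ of pairs $a<b$ with $M_{ab}\ne0$ satisfies $|\hat\rho-\rho|\le k^{-1/2}$;*

*(b) $h|\mathbf x^{\mathsf T}\mathbf M\mathbf y|\le\gamma/4$ for all probability vectors $\mathbf x,\mathbf y$ with entries at most $1/(\gamma k)$.*

**Construction.** Let $\mathbf M$ satisfy (a) and (b), and let $h\le h'\le1/2$. Divide $[0,1)$ into $k$ equal half-open intervals. Let $\mathbf W$ and $\mathbf W'$ equal $1/2+hM_{ab}$ and $1/2+h'M_{ab}$ on the product of intervals $a$ and $b$.

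For $n$ divisible by $k^2$, draw $\mathbf G$ from $\mathbf W$ and $\mathbf G'$ from $\mathbf W'$, using the same uniform random variable for each pair of nodes. If $h=h'$, the graphs coincide. In general, as $n\to\infty$, the number of differing edges divided by $n^2/2$ converges in probability to
$$(h'-h)\hat\rho\,(1-1/k).\tag{8}$$
Let $\mathcal P'$ group the nodes of $\mathbf G'$ by interval. Let $\mathcal P$ be a partition of $\mathbf G$ whose classes each contain $n/k^2$ nodes from every interval.

Suppose that (2) holds for both graphs. Then all densities between disjoint sets of at least $\gamma n/k$ nodes are within $4k/(\gamma\sqrt n)$ of their expectations. For large $n$, this error is at most $\gamma/4$.

- For such subsets of two distinct classes of $\mathcal P$, the expected density in $\mathbf G$ is $1/2+h\mathbf x^{\mathsf T}\mathbf M\mathbf y$, with $\mathbf x,\mathbf y$ as in (b). The density is therefore within $\gamma/2$ of $1/2$.
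- For such subsets of classes $a\ne b$ of $\mathcal P'$, the density in $\mathbf G'$ is within $\gamma/4$ of $1/2+h'M_{ab}$.

All pairs of distinct classes in both partitions are thus $\gamma$-regular. Moreover, for every permutation $\sigma$,
$$|D'_{\sigma(i)\sigma(j)}-D_{ij}|\ge h'-\gamma\quad\text{for at least }\hat\rho\tbinom k2\text{ pairs }i<j.\tag{9}$$

**Proof of Theorem 3(ii).** First let $\varepsilon<\eta^2$. It suffices to treat $\gamma=20\gamma_*$. Put $\beta=1-\varepsilon/\eta^2\in(0,1]$ and
$$\rho=h'=(1+\beta)\eta,\qquad h=\beta(3-\beta)\eta.$$
Then $420\rho h^2\le7560\beta^2\eta^3\le8000\beta^2\eta^3=\tau^2$. The other hypotheses of Lemma 2 hold for large $k$. For large $k$ we also have $\hat\rho>\eta$ and $h'-\gamma>\eta$, so (9) rules out $\eta$-isomorphism.

It remains to check that the graphs are close. We have $h'-h=(1-\beta)^2\eta$. If $\varepsilon=0$, then $h=h'$ and the graphs coincide. Otherwise $(h'-h)\rho=(1-\beta^2)\varepsilon<\varepsilon$. For large $k$, (8) then shows that the graphs are $\varepsilon$-close with probability tending to one.

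Now let $\varepsilon>\eta^2$. Take $h=0$ and $\eta<\rho=h'<\min\{\sqrt\varepsilon,1/2\}$. Choose any $\mathbf M$ satisfying (a). Property (b) holds for every $\gamma>0$, and we may assume $\gamma<h'-\eta$. The claim again follows from (8) and (9). ∎

**Sharpness of the edit distance bound.** Assume AS1, $\tau\le1$ and $\varepsilon\le1/4$. Take $\rho=1$, $h=\tau/21$ and $h'=h+\varepsilon$. Since $\gamma\le\tau\sqrt\gamma$ and $\gamma\le(\ln k/k)^{1/3}$, we have $\gamma\le h/4$ once $k$ exceeds an absolute constant. Lemma 2 applies, and (8) gives $\varepsilon$-close graphs for large $n$. By (9) and (4),
$$\delta_1\ge(1-k^{-1})(1-k^{-1/2})(h'-\gamma)\ge h'-2\gamma\ge\varepsilon+\tau/42.$$
The bound $\varepsilon+C\tau$ of Theorem 2 is therefore optimal up to the value of $C$.

## 6. Conclusions

We have bounded the distance between regular partitions by separating the perturbation of the graph from the error between each graph and its model. The bound is attained by stochastic graphs drawn from a graphon and its perturbation. It places the threshold sought by Alon, Shapira and Stav at order $(\ln k/k)^{1/3}$, for one graph and for two close graphs. Their counterexample is thus optimal, including its logarithmic factor. The best absolute constant in the threshold is not determined here.

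## A. Proof of Theorem 1

We begin with a single regular pair, and bound the part of its deviation that passes through a filter of rank $k$.

**Lemma 3.** *Assume AS1. Let $(I,J)$ be $\gamma$-regular for $\mathbf W$ with average $d$, and let $\mathbf B=\mathbf W-d$ on $I\times J$. Partition $I$ into at most $k$ cells $I_a$ of measures $p_a=\mu(I_a)>0$. Let $B_a(v)$ be the average of $\mathbf B(\cdot,v)$ on $I_a$. Then*
$$\sum_ap_a\int B_a(v)^2\,d\nu(v)\le C\tau^2.\tag{10}$$

*Proof.* The left side is at most 1, and $\tau^2\ge k^{-1/2}$. We may therefore assume that $\tau\le1$ and $\ln k\ge32$. It follows that $\gamma\le(\ln k/k)^{1/3}\le k^{-1/4}\le1/2$.

By Jensen's inequality, refining the cells cannot decrease the left side of (10). Split each $I_a$ into $\lceil kp_a\rceil$ equal parts. We then have at most $2k$ cells, all with $p_a\le1/k$.

Cells with $p_a<\gamma/k$ contribute at most $2\gamma\le2\tau^2$ in total. From now on, $a$ ranges over the remaining cells. We must bound the integral of
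$$\psi(v)=\sum_ap_aB_a(v)^2\le1.$$

*Step 1: a random signal.* Let $\pi_a=\gamma/(kp_a)\le1$. Let the variables $\xi_a$ be independent, equal to $1$ and to $-1$ with probability $\pi_a/2$ each, and equal to 0 otherwise. Define
$$X=\sum_a\xi_a\mathbf 1_{I_a},\qquad Y(v)=\int X(u)\mathbf B(u,v)\,d\mu(u)=\sum_a\xi_ap_aB_a(v).$$
By the choice of $\pi_a$, the variable $Y(v)$ has mean zero and variance $\gamma\psi(v)/k$.

*Step 2: regularity makes large outputs rare.* The variable $k\int|X|\,d\mu=\sum_akp_a|\xi_a|$ is a sum of independent variables in $[0,1]$, and its mean is at most $2\gamma k$. The exponential Markov inequality gives
$$\mathbb P\Big(\int|X|\,d\mu>5\gamma\Big)\le e^{2(e-1)\gamma k-5\gamma k}\le e^{-\gamma k}\le\frac1k\le\gamma.$$

Suppose that $\int|X|\,d\mu\le5\gamma$. Write $X=2(f_+-f_-)$, where $f_\pm=\gamma+\max\{\pm X,0\}/2$. Both $f_\pm$ take values in $[0,1]$ and have integral at least $\gamma$. Their integrals sum to at most $9\gamma/2$. By (3), every $J'\subseteq J$ with $\nu(J')\ge\gamma$ satisfies
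$$\int_{J'}Y\,d\nu\le9\gamma^2\nu(J').$$
Hence the set $\{Y>9\gamma^2\}$ has measure less than $\gamma$. Averaging over $X$ gives
$$\int\mathbb P\big(Y(v)>9\gamma^2\big)\,d\nu(v)\le2\gamma.\tag{11}$$

*Step 3: a large value of $\psi$ forces large outputs.* Fix $\ell\in[4,\ln k]$ and a point $v$ with $\psi(v)\ge400\gamma^3k/\ell$. Put
$$w_a=p_aB_a(v),\qquad V=\sum_a\pi_aw_a^2=\frac{\gamma\psi(v)}k\ge\frac{400\gamma^4}\ell,\qquad\theta=\sqrt{\ell/V}.$$
By AS1, $\theta\le\ell/(20\gamma^2)\le k$. Since $|w_a|\le1/k$, the variable
$$R=\prod_a(1+\theta w_a\xi_a)$$
is nonnegative. It satisfies $\mathbb ER=1$ and
$$\mathbb ER^2=\prod_a(1+\theta^2\pi_aw_a^2)\le e^{\ell}.$$

Let $\mathbb Q$ be the probability measure with density $R$. Under $\mathbb Q$, the $\xi_a$ are independent, with means $\theta\pi_aw_a$ and second moments $\pi_a$. Thus $Y(v)$ has mean $\theta V=\sqrt{\ell V}\ge20\gamma^2$ and variance at most $V$. Cantelli's inequality gives
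$$\mathbb Q\Big(Y(v)\le\tfrac12\sqrt{\ell V}\Big)\le\frac V{V+\ell V/4}\le\frac12.$$
By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb Q\big(Y(v)>9\gamma^2\big)^2\le e^\ell\,\mathbb P\big(Y(v)>9\gamma^2\big).$$
Combining this with (11) and $\gamma^3k=\tau^2\ln k$, we obtain
$$\nu\Big\{\psi\ge\frac{400\tau^2\ln k}\ell\Big\}\le8\gamma e^\ell\qquad\text{for }4\le\ell\le\ln k.\tag{12}$$

*Step 4: integration.* Apply (12) with $\ell=(\ln k)/8$ and with $\ell=4$. The corresponding levels are $t_1=3200\tau^2$ and $t_2=100\tau^2\ln k$. Since $\psi\le1$,
$$\begin{aligned}\int\psi\,d\nu&\le t_1+t_2\,\nu\{\psi\ge t_1\}+\nu\{\psi\ge t_2\}\\&\le3200\tau^2+800\tau^2\gamma k^{1/8}\ln k+8e^4\gamma.\end{aligned}$$
Finally, $\gamma k^{1/8}\ln k\le k^{-1/8}\ln k\le3$ and $\gamma\le\tau^2$. This proves (10). ∎

We now prove Theorem 1. Discard null classes, and let $\mathcal R$ be the common refinement of $\mathcal P$ and $\mathcal P'$. It splits each class of $\mathcal P$ into at most $k$ cells.

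On a regular pair of $\mathcal P$, the kernel $\mathbf W_{\mathcal R}-\mathbf W_{\mathcal P}$ is obtained by averaging $\mathbf B$ over cells in both variables. Averaging in the first variable leaves a mean square of at most $C\tau^2$, by Lemma 3. Averaging in the second cannot increase it. The irregular pairs have total measure at most $\gamma\le\tau^2$, and the kernel is bounded by 1 on them. Hence $\|\mathbf W_{\mathcal R}-\mathbf W_{\mathcal P}\|_2\le C\tau$.

The same bound holds for $\mathbf W'$ and $\mathcal P'$. Therefore
$$\boldsymbol\Delta=(\mathbf W'_{\mathcal P'}-\mathbf W'_{\mathcal R})+(\mathbf W'-\mathbf W)_{\mathcal R}+(\mathbf W_{\mathcal R}-\mathbf W_{\mathcal P})=(\mathbf W'-\mathbf W)_{\mathcal R}+\mathbf E,\tag{13}$$
where $\|\mathbf E\|_2\le C\tau$. The block filter does not increase the $L^1$ norm, and $\iint_\Omega|\mathbf E|\le|\Omega|^{1/2}\|\mathbf E\|_2$. This proves (5).

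For (6), note that the block filter is an orthogonal projection in $L^2([0,1]^2)$ and that $\boldsymbol\Delta_{\mathcal R}=\boldsymbol\Delta$. Taking the inner product of (13) with $\boldsymbol\Delta$ gives
$$\|\boldsymbol\Delta\|_2^2=\langle\boldsymbol\Delta,\mathbf A\rangle+\langle\boldsymbol\Delta,\mathbf N\rangle+\langle\boldsymbol\Delta,\mathbf E\rangle.$$
The kernel $\boldsymbol\Delta$ has at most $2k$ nonzero eigenvalues $\lambda_i$, with orthonormal eigenfunctions $\varphi_i$. Thus
$$|\langle\boldsymbol\Delta,\mathbf N\rangle|=\Big|\sum_i\lambda_i\langle\varphi_i,T_{\mathbf N}\varphi_i\rangle\Big|\le\sqrt{2k}\,\|\boldsymbol\Delta\|_2\|T_{\mathbf N}\|.$$
Bounding the other two terms by the Cauchy–Schwarz inequality yields (6). ∎

## B. Proof of Lemma 1

We use the following fact here and in Appendix C. For a positive integer $s$, a probability vector with entries at most $1/s$ is a convex combination of uniform distributions on sets of size $s$. Indeed, these distributions are the vertices of the polytope of such vectors.

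**Part (a).** Every class $U$ has $|U|\ge k\ge1/\gamma$, so $\lceil\gamma|U|\rceil\le2\gamma|U|$. Consider a $[0,1]$-valued signal with average at least $2\gamma$ on the intervals of $U$. After normalization, it gives a probability vector on $U$ with entries at most $1/\lceil\gamma|U|\rceil$. By the fact above, a $\gamma$-regular pair of the graph induces a $2\gamma$-regular pair of the graphon.

Each class has measure at most $2/k$. The irregular and diagonal pairs therefore occupy measure at most $(\gamma k^2+k)\cdot4/k^2\le8\gamma$.

**Part (b).** Add fewer than $k$ auxiliary nodes, and assign them to classes so that every class of both partitions has $q=\lceil n/k\rceil$ nodes. The matrices $\mathbf D,\mathbf D'$ are kept unchanged. For the enlarged classes, the matrix $Q^0_{ia}=|V_i\cap V'_a|/q$ is doubly stochastic. Define the quadratic form
$$F(\mathbf Q)=\frac1{k^2}\sum_{i,j,a,b}\phi(D'_{ab}-D_{ij})\,Q_{ia}Q_{jb}.$$
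The value $F(\mathbf Q^0)$ is an average over ordered pairs of nodes. At most a fraction $2k/n$ of these pairs contain an auxiliary node, so
$$F(\mathbf Q^0)\le\iint\phi(\boldsymbol\Delta)+\frac2k.$$
It remains to find a permutation matrix $\boldsymbol\Pi$ with $F(\boldsymbol\Pi)\le F(\mathbf Q^0)+21/\sqrt k$.

We claim that if $\mathbf Q$ is an average of $2m$ permutation matrices, then some average $\mathbf Q'$ of $m$ permutation matrices satisfies
$$F(\mathbf Q')\le F(\mathbf Q)+6/\sqrt{km}.\tag{14}$$
Following [10], we group the permutations into $m$ pairs $(\sigma,\pi)$ and merge each pair. Let $\ell=\lceil\sqrt{km}\rceil$, and write $|\cdot|_1$ for the sum of the absolute values of the entries of a matrix.

First we shorten the cycles. Cut each cycle of $\sigma^{-1}\pi$ of length $s>\ell$ into $\lceil s/\ell\rceil\le2s/\ell$ arcs of length at most $\ell$, and close each arc into a cycle. With $\sigma$ fixed, this changes at most $2k/\ell$ values of $\pi$. After doing this for every pair, the new average $\tilde{\mathbf Q}$ satisfies $|\tilde{\mathbf Q}-\mathbf Q|_1\le2k/\ell$. Since $|\mathbf Q|_1=|\tilde{\mathbf Q}|_1=k$ and $0\le\phi\le1$,
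$$F(\tilde{\mathbf Q})\le F(\mathbf Q)+4/\ell.$$

Next we merge. Each cycle $O$ of the modified $\sigma^{-1}\pi$ satisfies $\sigma(O)=\pi(O)$. Choosing $\sigma$ or $\pi$ on each cycle by an independent fair coin therefore gives a permutation. The average of the $m$ merged permutations is
$$\mathbf Q'=\tilde{\mathbf Q}+\sum_O\pm\mathbf Z_O.$$
Here the sum runs over the cycles of all pairs, and the signs are independent and uniform. The matrix $\mathbf Z_O$ is the restriction of $(\boldsymbol\Pi_\sigma-\boldsymbol\Pi_\pi)/(2m)$ to the rows in $O$, so $|\mathbf Z_O|_1\le|O|/m$. Using $|O|\le\ell$ and $\sum_O|O|=km$, we get
$$\mathbb EF(\mathbf Q')=F(\tilde{\mathbf Q})+\sum_OF(\mathbf Z_O)\le F(\mathbf Q)+\frac4\ell+\frac\ell{km}\le F(\mathbf Q)+\frac6{\sqrt{km}}.$$
This proves (14).

Starting from an average of $2^t$ permutation matrices, repeated use of (14) produces a single permutation matrix. The total increase of $F$ is at most $6k^{-1/2}\sum_{j\ge0}2^{-j/2}\le21/\sqrt k$. By the Birkhoff–von Neumann theorem, such averages are dense among doubly stochastic matrices. Since $F$ is continuous, $\min_{\boldsymbol\Pi}F(\boldsymbol\Pi)\le F(\mathbf Q^0)+21/\sqrt k$. ∎

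## C. Proof of Lemma 2

Choose the entries above the diagonal independently, equal to $1$ and to $-1$ with probability $\rho/2$ each, and equal to 0 otherwise. By Chebyshev's inequality, (a) fails with probability at most $1/(2(k-1))\le1/4$.

Let $s=\lfloor\gamma k\rfloor$, so that $1\le s\le k$ and $s\ge\gamma k/2$. By the fact stated in Appendix B, it suffices to verify (b) for uniform distributions on sets $U,V$ of size $s$.

The variable $Z=h\sum_{a\in U,\,b\in V}M_{ab}$ counts each unordered pair at most twice. It is therefore a sum of independent centered variables bounded by $2h$, with total variance at most $2s^2\rho h^2$. Bernstein's inequality and $\gamma\le\rho h$ give
$$\mathbb P\Big(|Z|>\frac{\gamma s^2}4\Big)\le2\exp\Big(-\frac{\gamma^2s^2}{70\rho h^2}\Big)\le2\exp\Big(-\frac{s\,\tau^2\ln k}{140\rho h^2}\Big)\le2k^{-3s}.$$
There are at most $k^{2s}$ pairs $(U,V)$, so (b) fails with probability at most $2k^{-s}\le2/3$. Since $1/4+2/3<1$, some matrix satisfies both properties. ∎
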